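# Shared Neighbors in Independently Sampled Graphs: Sharp Rates and a Matching Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Performance bounds for domain adaptation on graphs depend on how many neighbors corresponding source and target nodes share. We ask how large this overlap can be made by choosing the correspondence, when the graphs come from independent samples. For geometric graphs on the flat torus of dimension $d\ge2$, we determine the smallest possible fraction of unshared edges up to constant factors. The result covers all sufficiently large mean degrees and allows a limit on the distance between corresponding nodes. Without such a limit, for $N$ nodes and mean degree of order $K$, the fraction has order $(\log N)^{-1/d}$ when $K$ is fixed. It rises to $(\log N)^{-1/(2d)}$ at $K\asymp\sqrt{\log N}$. It then falls, eventually as $K^{-1/d}$ for $d\ge3$ and as $\sqrt{\log K/K}$ for $d=2$. A block matching algorithm attains these rates.

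## 1. Introduction

Graph domain adaptation transfers label information from a source graph to a target graph, and its guarantees require the two graphs to be similar. Vural [1] measures similarity by putting the nodes in correspondence and recording the proportion $\beta_i$ of the neighbors of node $i$ that remain its neighbors in the other graph. An $O(N^{-1/d})$ bound on the difference between the Laplacian spectra is then derived in a regime where the degrees are bounded, corresponding nodes are $O(N^{-1/d})$ apart, and $\beta_i\to1$.

For independent samples, however, these parameters cannot be chosen separately. This leads to our question. *How close to one can the proportions of shared neighbors be, and how far apart must corresponding nodes lie to achieve this?*

Two strategies compete. One matches each node with a nearby node, which works well when neighborhoods are large. The other cuts the source graph into blocks and searches the target for a copy of each block, which works well when neighborhoods are small. We combine them in one algorithm, and we prove that no correspondence does better by more than a constant factor. In particular, similarity is not monotone in the degree.

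Section 2 discusses earlier work. Section 3 states the result, Section 4 describes the algorithm, and Section 5 concludes. The proofs are in the appendices.

## 2. Related Work

Optimal matching of random points goes back to Ajtai, Komlós and Tusnády [2]; see also [3, 4]. Such matchings are a standard tool for graph Laplacians [5]. Applied to our problem, they leave a fraction $O(K^{-1/d})$ of the edges unshared for $d\ge3$, and $O(\sqrt{\log N/K})$ for $d=2$. Their lower bounds do not apply, because a correspondence can preserve edges while moving nodes far away.

Newman and Sohler [6] showed that bounded-degree hyperfinite graphs with similar local statistics are close in edit distance. For fixed $K$, this implies that the unshared fraction tends to zero. We take from them the idea of pairing isomorphic pieces, and our upper bound for fixed $K$ quantifies it.

Maximum overlap has been studied for independent Erdős–Rényi graphs [7, 8] and random regular graphs [9]. Recent geometric work recovers a planted correspondence between correlated graphs [10] or minimizes the distortion of a bijection between random point sets [11]. We know of no earlier matching upper and lower bounds for independent geometric graphs.

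Our lower bound locates nodes from their adjacencies to reference nodes, an idea used in graph reconstruction [12, 13]. It also uses a Peierls argument of the kind found in [14]. Counting geometric graphs by sign patterns is standard [15, 16].

## 3. Theoretical Analysis of Graph Similarity

### 3.1. Overview of Optimal Matching

Throughout, $c$ and $C$ denote positive constants depending only on $d$, and $\asymp$ denotes equality up to such constants.

Let $(x_i)$ and $(y_i)$ be independent samples of $n$ uniform points in a cube of side $w$. Put $a(n)=\log(2+n)$ if $d=2$ and $a(n)=n^{1-2/d}$ if $d\ge3$. We use the following results from [2–4], with minima over permutations:
$$\mathbb E\min_\pi\sum_i|x_i-y_{\pi(i)}|^2\le Cw^2a(n),\tag{1}$$
$$\mathbb E\min_\pi\sum_i|x_i-y_{\pi(i)}|\ge cw\sqrt{n\log n}\qquad(d=2).\tag{2}$$

### 3.2. Notation and Setting

Both data manifolds are the flat torus $\mathbb R^d/\mathbb Z^d$, with $d\ge2$. The graphs $G^s$ and $G^t$ are built on independent samples of $N$ uniform points by joining points at distance at most $h$. Set $K=Nh^d$. The mean degree is about $\omega_dK$, where $\omega_d$ is the volume of the unit ball.

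A *correspondence of range* $\epsilon$ is a bijection $\pi$ from some source nodes to some target nodes such that $|\pi(x)-x|\le\epsilon$. If $\{x,x'\}$ is a source edge and $\{\pi(x),\pi(x')\}$ is a target edge, both are called *shared*. Let $\Delta(\pi)$ count the unshared edges of both graphs. In the notation of [1], with degrees $K_i^s$ and $K_i^t$,
$$2\Delta(\pi)=\sum_i(1-\beta_i^s)K_i^s+\sum_i(1-\beta_i^t)K_i^t .$$
We study
$$\delta=\frac1{NK}\min\{\Delta(\pi):\pi\text{ has range }\epsilon\}.$$
For $\epsilon=\sqrt d$ the range is unrestricted, and $NK\delta$ is the edit distance between the two unlabeled graphs.

### 3.3. Bounds on the Fraction of Unshared Edges

Define
$$\Lambda=\log(e+\epsilon/h),\qquad q=K^2/\Lambda,\qquad H=\log\big(2+\min\{K,1/q\}\big),$$
and
$$\delta_*=\begin{cases}(KH/\Lambda)^{1/d},&q<1,\\ K^{-1/d},&q\ge1,\ d\ge3,\\ \sqrt{\log(2+q)/K},&q\ge1,\ d=2.\end{cases}$$

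**Theorem 1.** *For each $d\ge2$ there are $K_0,h_0>0$ such that, whenever $K\ge K_0$, $h\le h_0$ and $h\le\epsilon\le\sqrt d$,*
$$c\,\delta_*\le\mathbb E\delta\le C\,\delta_*,\qquad \operatorname{Var}\delta\le C/N.$$
*In particular, $\delta\asymp\delta_*$ with probability tending to one as $h\to0$. The lower bound on $\mathbb E\delta$ also holds if $G^s$ is replaced by any graph on the source nodes chosen independently of the target sample.*

The proof is in Appendix A. When the range is unrestricted, replacing $\Lambda$ by $\log N$ does not change the order of $\delta_*$. This gives the following rates.

| Degree parameter | Order of $\delta$ |
|---|---|
| $K_0\le K\le(\log N)^{1/3}$ | $(K\log K/\log N)^{1/d}$ |
| $K\asymp\sqrt{\log N}$ | $(\log N)^{-1/(2d)}$ |
| $K\ge\log N$, $d\ge3$ | $K^{-1/d}$ |
| $K\ge\log N$, $d=2$ | $\sqrt{\log K/K}$ |

The second row is the largest order over all $K$. Thus the two graphs are nearly isomorphic at every degree covered by the theorem, and they are least alike at degree about $\sqrt{\log N}$.

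The theorem also gives the cost of this similarity. For fixed $K$ and small $\eta$, reaching $\mathbb E\delta\le\eta$ takes a range
$$\epsilon=h\exp\big(\Theta(\eta^{-d})\big).$$
Hence, for fixed $K\ge K_0$ and $\epsilon=O(N^{-1/d})$, the limit $\beta_i\to1$ considered in [1] fails even on average. By the last assertion of the theorem, redesigning the source topology without seeing the target sample cannot repair this.

Finally, consider symmetrized $k$-nearest-neighbor graphs with $k=\lceil\omega_dK\rceil$. The $k$ nearest neighbors of a node and its neighbors within distance $h$ are nested sets, whose sizes differ by $O(\sqrt K)$ in expectation. Switching to these graphs therefore changes $\mathbb E\delta$ by $O(K^{-1/2})$. The rates carry over whenever $\delta_*\sqrt K$ is large, which includes the last two rows.

## 4. Matching Graphs Block by Block

From now on we multiply all lengths by $1/h$. The torus has side $S=1/h$, edges have length at most $1$, the density of nodes is $K$, and the range is $r=\epsilon/h$.

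The following heuristic explains the parameters. Cutting the graph into blocks of side $L$ loses a fraction $1/L$ of its edges. Describing a block accurately enough takes about $KL^dH$ bits, and there are $e^{\Theta(\Lambda)}$ candidate partners within range. A partner should therefore exist when $KL^dH$ is a small multiple of $\Lambda$.

Blocks are subdivided into cubic *tiles*, and each block is given a *type*. In the table, $c_0$ is a small constant.

| Case | Regime | Block side $L$ | Tile side $w$ | Type |
|---|---|---|---|---|
| I | $d\ge3,\ q\ge1$; or $d=2,\ q\ge\sqrt K$ | whole torus | $1/\sqrt d$ | none |
| II | $d=2,\ 1\le q<\sqrt K$ | $c_0\sqrt K$ | $q/\sqrt K$ | vector of tile counts |
| III | $1/K<q<1$ | $c_0/\delta_*$ | $\delta_*$ | vector of tile counts |
| IV | $q\le1/K$ | $c_0/\delta_*$ | none | isomorphism class of the induced graph |

**Algorithm 1.**

1. In Case I, pair the single source block with the single target block. Otherwise, divide the torus into cubic regions of side $r/\sqrt d$, and divide these into blocks. In each region, pair as many source and target blocks of equal type as possible, looking only at types.
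2. In Case IV, match the nodes of paired blocks by an isomorphism.
3. In the other cases, translate paired blocks onto each other. In each tile, discard the surplus nodes at random and match the rest so as to minimize the sum of squared distances.

Side lengths are rounded down by a factor of at most two so that the partitions are nested. Matched nodes lie in a common tile in Case I and in a common region otherwise, so the output has range $r$.

## 5. Conclusion

We have determined the order of the optimal edge disagreement between independent geometric graphs, as a function of the degree and of the distance that nodes may move. Our analysis is restricted to uniform samples on the torus and to $K\ge K_0$. It does not identify leading constants, and for the disagreement at the worst node it gives only a lower bound. Nearest-neighbor graphs of fixed degree also remain open.

## Appendix A. Proof of Theorem 1

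We first pass to Poisson samples. We then analyze Algorithm 1 and prove the lower bound. The lemmas are proved in Appendix B.

### A.1. Concentration and Poisson sampling

Deleting a node of degree $k$ removes $k$ edges and lowers the maximal number of shared pairs of edges by between $0$ and $k$. Hence it changes $\min\Delta$ by at most $k$. The Efron–Stein inequality gives $\operatorname{Var}(\min\Delta)\le CNK^2$, which is the variance bound.

For the same reason, replacing either sample by a Poisson process of intensity $K$ changes $\mathbb E\delta$ by at most $CN^{-1/2}$. Since $\delta_*\ge(K\Lambda)^{-1/2}$, we have $N^{-1/2}/\delta_*\le h\sqrt\Lambda$, which tends to zero with $h$. We may therefore take both samples to be Poisson for the upper bound, and the target sample to be Poisson for the lower bound.

### A.2. Analysis of Algorithm 1

Let $m=Kw^d$ be the mean number of nodes in a tile.

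**Lemma 1.** *In Cases I–III, the expected number of unshared source edges whose ends are matched and lie in one block is at most $CNK(\zeta+1/K)$, where $\zeta=w\min\{1,\sqrt{a(m)/m}\}$.*

**Lemma 2.** *In Cases II–IV, if $c_0$ is small enough and $K$ is large enough, the expected number of source edges not contained in a paired block is at most $CNK/L$.*

The two graphs have the same expected number of edges. So $\mathbb E\Delta(\pi)$ is twice the expected number of unshared source edges.

In Case I, the expected number of discarded nodes is at most $CN/\sqrt K$. Each degree is at most $2\omega_dK+(\deg-2\omega_dK)_+$, and the last term has mean at most $1$. Discarded nodes therefore cost at most $CN\sqrt K$ edges in expectation. Lemma 1 now gives $\mathbb E\delta\le C\sqrt{a(K)/K}\le C\delta_*$.

In Cases II–IV, every node of a paired block is matched, and $1/L\le C\delta_*$. In Case II, $\zeta^2\le C\log(2+q)/K$. In Case III, $\zeta\le\delta_*$. In both cases $1/K\le\delta_*$. In Case IV, no edge inside a paired block is lost. The two lemmas thus give $\mathbb E\delta\le C\delta_*$.

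### A.3. Bounding the disagreement of every correspondence

We show that a correspondence that is too good would give a short description from which many target positions could be predicted. A union bound then excludes all such descriptions.

**Boxes.** A *cell* is a cube of side $1/(2d)$ and volume $\kappa=(2d)^{-d}$. Two cells are adjacent if they share a face. Target nodes in equal or adjacent cells are neighbors. Put
$$\eta=c_1\delta_*,\qquad \sigma=\eta+K^{-0.7},\qquad L=\lfloor\min\{c_2/\eta,\ S/2\}\rfloor .$$
We fix $c_2$ in Lemma 4, then take $c_1$ small, then $K_0$ large and $h_0$ small. Until the final step, constants written $c$ or $C$ do not depend on $c_1$. These choices make $L$ as large as needed.

For a target node $y$, let $e(y)$ count the unshared edges at $y$, together with those at $\pi^{-1}(y)$ if $y$ is matched. Then $\sum_ye(y)\le2\Delta(\pi)$. Fix a cubic box $\Omega$ of $L^d$ cells. Let $\mathcal E$ be the event that some correspondence of range $r$ satisfies
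$$\sum_{y\in\Omega}e(y)\le\eta K^2L^d.\tag{3}$$
We will show that $\mathbb P(\mathcal E)\le1/2$.

**Anchors.** Mark each target node as an *anchor* independently with probability $K^{-1/4}$. The other target nodes form a Poisson process $Z$, independent of the anchors and the source.

Write $B(p,\rho)$ for a closed ball, and $B_z(\rho)$ for the ball about the center of a cell $z$. Call $z$ *regular* if the following hold.

- **(R1)** The cell contains at least $\kappa K/2$ points of $Z$ and at most $K^{3/4}$ anchors, and $B_z(3)$ contains at most $CK$ target nodes.
- **(R2)** For all $p,p'\in B_z(2)$ with $|p-p'|\ge K^{-0.7}$, the set $B(p,1)\setminus B(p',1)$ contains at least $cK^{3/4}|p-p'|$ anchors.

Given a set $\mathcal C$ of cells, call $z\in\mathcal C$ a *core cell* if the cells of $\mathcal C$ cover $B_z(3)$.

**Lemma 3.** *There is $c_3>0$ such that, for large $K$ and $L$, the following holds with probability at least $0.9$. After any deletion of at most $c_3L^{d-1}$ cells from $\Omega$, the remaining regular cells contain a connected set with at least $L^d/2$ core cells.*

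**Codes.** Condition on the source graph and the anchors. A *code* consists of:

1. a connected set $\mathcal C$ of cells of $\Omega$, each containing at most $K^{3/4}$ anchors;
2. for each $z\in\mathcal C$, a source node $x_z$ of degree at most $CK$ within distance $r$ of $\Omega$, such that the nodes of adjacent cells have a common neighbor of degree at most $CK$;
3. for each anchor $b$ in a cell $z\in\mathcal C$, either a neighbor $\psi(b)$ of $x_z$ or the symbol "unknown".

Let $n_0$ be the number of source nodes within distance $r$ of $\Omega$. By Markov's inequality, $n_0\le100K(L+2r)^d$ with probability at least $0.99$. Choose the $x_z$ successively along a spanning tree of $\mathcal C$. On that event, the number of codes is at most
$$2^{L^d}n_0(CK)^{2L^d}(CK+1)^{K^{3/4}L^d}\le\exp(C\Lambda+CK^{0.8}L^d).\tag{4}$$
Because $\mathcal C$ is connected, the freedom to move nodes far away is paid for only once per box.

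**Predictions.** Fix a code, a core cell $z$ and a neighbor $x$ of $x_z$. The *loss* of a point $p$ is the number of known anchors $b\in B_z(3)$ for which exactly one of the statements "$\psi(b)$ is adjacent to $x$" and "$|b-p|\le1$" holds. Let $p_z(x)$ minimize the loss over $B_z(2)$, with a fixed rule for ties.

Let $\nu_z$ be the counting measure of the at most $CK$ points $p_z(x)$. It does not depend on $Z$. Write $Z(g)$ and $\nu_z(g)$ for the sums of a function $g$ over the respective points. For a large constant $C_1$, say that $z$ *fits* if:

- **(F1)** at least $\kappa K/4$ points of $Z\cap z$ lie within distance $C_1\sigma$ of a point of $\nu_z$;
- **(F2)** every 1-Lipschitz function $g$ vanishing outside $z$ satisfies $|Z(g)-\nu_z(g)|\le C_1(K\sigma+K^{3/4}\|g\|_\infty)$.

**Lemma 4.** *Let $c_2=c_3\kappa^2/100$. The probability that $\mathcal E$ occurs and no code has at least $L^d/4$ fitting cells is at most $0.2$.*

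**Lemma 5.** *Let $c_1$ be small and $K$ large. Given the source, the anchors and a code, the core cells fit independently, each with probability at most $e^{-I}$, where*
$$I=c\max\{K^{0.9},\ \Lambda\delta_*^d\}.$$

Combine these lemmas with (4) and a union bound over sets of fitting cells. This gives
$$\mathbb P(\mathcal E)\le0.21+\exp\big(C\Lambda+CK^{0.8}L^d-IL^d/4\big).$$
For large $K$ we have $CK^{0.8}\le I/16$. We also have $C\Lambda\le IL^d/16$. Indeed, if $L=\lfloor S/2\rfloor$, then $L^d\ge\Lambda$ and $I$ is large. Otherwise $IL^d\ge c(c_2/c_1)^d\Lambda$, and we take $c_1$ small. Thus $\mathbb P(\mathcal E)\le1/2$.

The torus contains at least $c(S/L)^d$ disjoint boxes. Summing over them gives
$$\mathbb E\min\Delta\ge c\eta K^2S^d=cc_1\delta_*NK.$$
We used no property of the source edges other than their independence from the target. This completes the proof. ∎

## Appendix B. Proofs of the Lemmas in Appendix A

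### B.1. Proof of Lemma 1

Let $\xi(x)$ be the distance between a matched node $x$ and its partner after the blocks have been translated onto each other. We always have $\xi(x)\le\sqrt d\,w$. Given all tile counts, the retained points are independent and uniform in their tiles. By (1) and the concavity of $a$, each of the $N/m$ source tiles contributes at most $Cw^2a(m)$ to $\mathbb E\sum\xi(x)^2$. Hence $\mathbb E\sum\xi(x)^2\le CN\zeta^2$.

Let $\{x,x'\}$ be an edge counted in the lemma, with $\xi(x)\ge\xi(x')$. Its image has length greater than $1$, so $1-2\xi(x)<|x-x'|\le1$. The number of such edges is therefore at most $\sum_xM(x)(K\xi(x)+1)$, where
$$M(x)=\sup_{u>0}\frac{\#\{x'\ne x:1-2u<|x-x'|\le1\}}{Ku+1}.$$

For a fixed location $x$ and an integer $j\ge0$, the count at $u=2^j/K$ is a Poisson variable $P_j$ of mean at most $C2^j$. Thus
$$M(x)\le2\sup_j2^{-j}P_j\le C+2\Big(\sum_j4^{-j}(P_j-\mathbb EP_j)^2\Big)^{1/2}.$$
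The right side has bounded second moment. The Mecke formula [19] gives $\mathbb E\sum_xM(x)^2\le CN$, and the Cauchy–Schwarz inequality finishes the proof. ∎

### B.2. Proof of Lemma 2

In these cases $\Lambda>K^{3/2}$ and $1\le L\le\Lambda$. Put $n=KL^d$. We first find a list of at most $e^{\Lambda/2}$ types with total probability at least $1-CL^{-2}$.

In Cases II and III, list the count vectors with sum at most $2n$. By Chebyshev's inequality, the omitted probability is at most $1/n$. A block has $T=n/m$ tiles, so the logarithm of the length of the list is
$$\log\binom{T+\lfloor2n\rfloor}{T}\le C\min\Big\{\frac nm\log(2+m),\ n\log(2+1/m)\Big\}.$$
In Case II, $m\asymp q^2$ and $n\le c_0^2K^2$, so the first expression is at most $Cc_0^2\Lambda$. In Case III, $m\asymp qH$, so the second is at most $CnH\le Cc_0^d\Lambda$.

In Case IV, divide the block into congruent cubes with side between $1/2$ and $1$, and let $n_j$ be their node counts. By Chebyshev's inequality, with probability at least $1-CL^{-d}$,
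$$\sum_j(1+n_j)\log(2+n_j)\le Cn\log K.\tag{5}$$
At most $e^{Cn\log K}$ count vectors satisfy (5).

Warren's theorem [15] says that $u$ quadratic polynomials in $v\le u$ variables have at most $(8eu/v)^v$ sign patterns without zeros. So $k$ points, no two at distance exactly $1$, can induce at most $(2+k)^{Ck}$ labeled graphs. Apply this to every pair of cubes within distance $1$ of each other. Each count vector satisfying (5) then allows at most $e^{Cn\log K}$ graphs. Since $n\log K\le c_0^d\Lambda$, a small $c_0$ gives the required list in all three cases.

A region contains $M\ge(cr/L)^d\ge e^\Lambda$ blocks, since $d\ge2$ and $\Lambda$ is large. For a type of probability $p$, the source and target multiplicities differ by at most $\sqrt{2Mp}$ in expectation. Summing over the list, the expected fraction of unpaired source blocks is at most
$$CL^{-2}+\sqrt{2e^{\Lambda/2}/M}\le CL^{-2}.$$

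With cubes as above, a block contains at most $C\sum_jn_j^2$ edges. This quantity has root mean square at most $CK^2L^d$. By Cauchy–Schwarz, unpaired blocks contain at most $CNK/L$ edges in expectation. An edge between blocks has an end within distance $1$ of a block boundary, so these edges also number at most $CNK/L$ in expectation. ∎

### B.3. Proof of Lemma 3

*Regular cells are likely.* The probability of (R1) tends to one as $K\to\infty$. For (R2), approximate $p,p'$ within $1/K$ by points $\bar p,\bar p'$ of a net of size $CK^d$. Then
$$B(\bar p,1-1/K)\setminus B(\bar p',1+1/K)\subset B(p,1)\setminus B(p',1).$$
The set on the left has volume at least $c|p-p'|$, so its expected number of anchors is at least $cK^{0.05}$. A Chernoff bound and a union bound over the net show that (R2) also has probability tending to one.

*Clusters of bad cells are small.* Call a set of cells $*$-connected if it is connected when all touching cells count as adjacent. A given cell lies in at most $C^n$ such sets of size $n$. Regularity of $z$ depends only on the points in $B_z(3)$, so any $n/2$ cells include $cn$ cells whose regularity events are independent.

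Fix a small $\varrho>0$. For large $K$, it follows that a given cell lies in a $*$-connected set of size $n$ that is at least half irregular with probability at most $\varrho^n$. By a union bound and Markov's inequality, both of the following hold with probability at least $0.9$:

- no such set has more than $\log L$ cells;
- the squared sizes of the $*$-components of irregular cells sum to at most $C\varrho L^d$.

Now delete any set of at most $c_3L^{d-1}$ cells. Call a cell *bad* if it is irregular or deleted, and let $\Gamma$ range over the $*$-components of bad cells. Put $\theta=d/(d-1)\le2$. We bound $\sum_\Gamma|\Gamma|^\theta$.

Components with no deleted cell contribute at most $C\varrho L^d$. The other components of size at most $\log L$ contribute at most $c_3L^{d-1}\log^2L$. Larger components are at least half deleted, so they contribute at most $(2c_3L^{d-1})^\theta$. Therefore
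$$\sum_\Gamma|\Gamma|^\theta\le\alpha L^d,$$
where $\alpha$ can be made arbitrarily small by the choice of $\varrho$ and $c_3$.

*Most cells remain connected.* We use two facts about a box of $\mathbb Z^d$. First, the outer boundary of a connected set, within any component of its complement, is $*$-connected [17, Lemma 2]. Thus two cells in different components of the non-bad cells are separated by a single $\Gamma$.

Second, a set $A$ of at most $L^d/2$ cells has at least $c|A|^{1/\theta}$ boundary edges within the box [18]. Thus the components of $\Omega\setminus\Gamma$ of size at most $L^d/2$ have total size at most $C|\Gamma|^\theta$.

For every $\Gamma$, set aside $\Gamma$ and these components. At least $(1-C\alpha)L^d$ cells are left, and no $\Gamma$ separates any two of them. They therefore lie in one component of non-bad cells. All but $C(\alpha L^d+L^{d-1})$ cells of $\Omega$ are core cells of this component. ∎

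### B.4. Proof of Lemma 4

On $\mathcal E$, choose $\pi$ satisfying (3) before the anchors are marked. Write $E_z=\sum_{y\in z}e(y)$. In every cell of $\Omega$ with at least $\kappa K/2$ target nodes, choose a *hub* $y_z$ minimizing $e$. Then
$$e(y_z)\le2E_z/(\kappa K).\tag{6}$$

*Errors seen by anchors.* Let $U$ count the anchors in these cells that are not joined to their hub by a shared edge. For a matched node $y$, let $v(y)$ count the matched anchors $b\ne y$ for which exactly one of $\{y,b\}$ and $\{\pi^{-1}y,\pi^{-1}b\}$ is an edge. Put $V=\sum_{y\in\Omega}v(y)$.

Averaging over the marks and using (3) and (6), we get $\mathbb EU\le CK^{3/4}\sigma L^d$ and $\mathbb EV\le\eta K^{7/4}L^d$. So, with conditional probability at least $0.9$,
$$U\le CK^{3/4}\sigma L^d,\qquad V\le CK^{7/4}\sigma L^d.\tag{7}$$
It suffices to construct a suitable code when (7) and the event of Lemma 3 hold.

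*Construction of the code.* Delete the cells with $E_z>\kappa^2K^2/100$. By (3), there are at most $100\eta L^d/\kappa^2\le c_3L^{d-1}$ of them. Let $\mathcal C$ be the connected set given by Lemma 3.

For $z\in\mathcal C$, (6) gives $e(y_z)\le\kappa K/50$. This is less than the degree of $y_z$, so $y_z$ is matched. Set $x_z=\pi^{-1}(y_z)$. Its degree is at most $\deg y_z+e(y_z)\le CK$.

Let $z,z'\in\mathcal C$ be adjacent. The cell $z$ has at least $\kappa K/2$ nodes. At most $\kappa K/25+1$ of them lack a shared edge to one of the two hubs, and at most $\kappa K/10$ have $e(y)>\kappa K/10$. The preimage of any other node of $z$ is a common neighbor of $x_z$ and $x_{z'}$ of degree at most $CK$.

Set $\psi(b)=\pi^{-1}(b)$ when the anchor $b$ has a shared edge to its hub, and declare $b$ unknown otherwise. We have obtained a code.

*Accuracy of its predictions.* For a core cell $z$, let $J_z$ be the set of target nodes with a shared edge to $y_z$. Then $J_z\subset B_z(2)$ and $|J_z|\le CK$. Let $u_z$ count the unknown anchors in $B_z(3)$.

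Take $y\in J_z$, and put $x=\pi^{-1}(y)$ and $p=p_z(x)$. The loss of $y$ is at most $v(y)+1$, so the loss of the minimizer $p$ is too. Each known anchor in $B(p,1)\setminus B(y,1)$ contributes to one of these two losses. By (R2),
$$|p-y|\le K^{-0.7}+CK^{-3/4}\big(v(y)+1+u_z\big).$$
Each point lies in boundedly many balls $B_z(3)$. Summing and using (7) gives
$$\sum_{z\text{ core}}\ \sum_{y\in J_z}|p_z(\pi^{-1}y)-y|\le C\big(K^{0.3}L^d+K^{-3/4}V+K^{1/4}U\big)\le CK\sigma L^d.$$
Also $\sum_ze(y_z)\le CK\sigma L^d$ by (3) and (6). There are at least $L^d/2$ core cells, so at least $L^d/4$ of them satisfy
$$e(y_z)+\sum_{y\in J_z}|p_z(\pi^{-1}y)-y|\le CK\sigma.\tag{8}$$

We check that these cells fit when $C_1$ is large. At least $\kappa K/2-\kappa K/50-1$ points of $Z\cap z$ belong to $J_z$. By (8), at most $CK/C_1$ of them are farther than $C_1\sigma$ from their predictions. This gives (F1).

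The map $y\mapsto p_z(\pi^{-1}y)$ on $J_z$ accounts for all but $e(y_z)+1$ target nodes in $z$ and all but $e(y_z)$ points of $\nu_z$. At most $K^{3/4}$ nodes in $z$ are anchors. For $g$ as in (F2), we obtain
$$|Z(g)-\nu_z(g)|\le CK\sigma+\big(2e(y_z)+1+K^{3/4}\big)\|g\|_\infty .$$
Since $\|g\|_\infty\le1$, (8) gives (F2). ∎

### B.5. Proof of Lemma 5

Whether $z$ fits depends only on $Z\cap z$, which gives independence.

*The bound from (F1).* The set within distance $C_1\sigma$ of the points of $\nu_z$ has volume at most $CK\sigma^d$. The number of points of $Z$ in it is Poisson with mean at most $CK^2\sigma^d$. The Poisson tail bound gives
$$\mathbb P(\mathrm{F1})\le(CK\sigma^d)^{\kappa K/4},\qquad K\sigma^d\le C\big(c_1^dK\delta_*^d+K^{-0.4}\big).$$

Suppose $q<1$. Then $K\delta_*^d=qH\le3He^{-H}$ and $e^H\le2+K$. For small $c_1$ and large $K$, we get $CK\sigma^d\le e^{-H/4}$. So $\mathbb P(\mathrm{F1})\le e^{-cKH}$. This suffices, since $KH=\Lambda\delta_*^d$ and $H\ge1$.

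Suppose $q\ge1$, and either $d\ge3$ or $q\le q_0$, where the constant $q_0$ is fixed below. Then $K\delta_*^d$ is bounded, so a small $c_1$ gives $\mathbb P(\mathrm{F1})\le e^{-cK}$. This suffices, since $\Lambda\delta_*^d\le CK$.

*The bound from (F2).* It remains to treat $d=2$ and $q>q_0$. Divide $z$ into $k^2$ squares of side $w$, each containing on average $m\asymp q^{1/20}$ points of $Z$. Since $q\le K^2$,
$$m\le CK^{0.1},\qquad k^2\asymp K/m,\qquad w\asymp\sqrt{m/K}.$$
For such a square $Q$, let $W_Q(\mu,\nu)$ be the supremum of $|\mu(g)-\nu(g)|$ over 1-Lipschitz functions $g$ vanishing outside $Q$. We claim that, if $q_0$ is large, every fixed finite measure $\nu$ satisfies
$$\mathbb P\big(W_Q(Z,\nu)\ge cw\sqrt{m\log m}\big)\ge3/8.\tag{9}$$

Let $Z'$ be an independent copy of $Z$, and let $Q'$ be the concentric square of side $w/3$. Discard surplus points at random so that $Z$ and $Z'$ have equally many points in $Q'$. By Kantorovich duality, some 1-Lipschitz $g$ on $Q'$ attains the optimal matching cost of the retained points. After subtracting a constant, $|g|\le w/3$. It therefore has a 1-Lipschitz extension vanishing outside $Q$.

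This extension is independent of the points in $Q\setminus Q'$, so they contribute zero to $\mathbb E[Z(g)-Z'(g)]$. The discarded points contribute at most $Cw\sqrt m$ in absolute value. By (2), for large $m$,
$$\mathbb EW_Q(Z,Z')\ge cw\sqrt{m\log m}.$$
Adding a point changes $W_Q$ by at most $w$. The Poincaré inequality for Poisson processes [19] therefore gives $\operatorname{Var}W_Q(Z,Z')\le2mw^2$. For large $m$, the variable exceeds half its mean with probability at least $3/4$. Now (9) follows from $W_Q(Z,Z')\le W_Q(Z,\nu)+W_Q(Z',\nu)$.

The events in (9) are independent for different squares. By Hoeffding's inequality, except with probability $e^{-cK/m}$,
$$\sum_QW_Q(Z,\nu_z)\ge ck^2w\sqrt{m\log m}\ge c\sqrt{K\log q}.$$
On the other hand, a signed sum of test functions for the different squares is 1-Lipschitz and bounded by $w$. So (F2) implies
$$\sum_QW_Q(Z,\nu_z)\le C_1(K\sigma+K^{3/4}w)\le C\big(c_1\sqrt{K\log q}+K^{0.3}\big).$$
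These two bounds are incompatible for small $c_1$ and large $K$. Hence $\mathbb P(\mathrm{F2})\le e^{-cK/m}$. Finally, $K/m\ge cK^{0.9}$ and $K/m\ge cK\log(2+q)/q=c\Lambda\delta_*^2$. ∎
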